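\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\Yt}{\widetilde{Y}}
\newcommand{\Lh}{\widehat{\mathcal{L}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Optimal Learning Curve for Gaussian Mixture Classification\\and the Limits of Early Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing guarantees for overparameterised Gaussian mixture classification either analyse one algorithm or are minimax over a restricted family of problems. We determine what can be learned on each individual problem. To every mean $\mu$ and covariance $\Sigma$ we attach an explicit \emph{learnable signal-to-noise ratio} $\Delta_n$. When the coordinate system is unknown, the smallest error achievable from $n$ samples is $\Phi(-\Delta_n)$, up to a constant factor in $n$ and an arbitrarily small additive and relative change in $\Delta_n$. No assumption is made on the dimension, the spectrum or the mean. The lower bound covers nonlinear classifiers. The upper bound is attained by one procedure that knows neither $\mu$ nor $\Sigma$. At fixed confidence, flipping labels with probability $p$ costs only $O((1-2p)^{-2})$ additional samples, and for fixed $p$ polynomial time suffices. Early-stopped gradient descent on the logistic loss, recently shown to be minimax-optimal at a fixed signal-to-noise ratio, falls well short of this curve. For eigenvalues $i^{-2a}$, there are problems with optimal error $\exp(-\Omega(n^{2a}))$ on which every iterate has error at least $\exp(-O(n^{2a/(2a+1)}))$.
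\end{abstract}

\section{Introduction}

Classifiers are usually judged against the Bayes rule, although in overparameterised regimes that rule may be far out of reach. A sharper benchmark is the smallest error that any learner could reach on the same problem with the same amount of data. In this work, we compute this benchmark for Gaussian mixtures with label-flipping noise, for every mean and every covariance, and we use it to assess early-stopped gradient descent (GD).

In least-squares regression, the risks of ridge regression and of minimum-norm interpolation are known problem by problem \cite{BLLT,TB}, and algorithms can be compared on individual problems \cite{WuRisk}. For Gaussian mixtures there are similarly detailed bounds for the max-margin classifier and for ridge regression \cite{CL,CGB,WT,TCFB}. These describe particular algorithms and do not say whether a better one exists.

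Buna, Liu and Rebeschini \cite{BLR} recently proved that early-stopped GD on the logistic loss attains the minimax excess risk when the spectrum has fast and continuous decay. Their theorem concerns a fixed signal-to-noise ratio (SNR). The constants in their upper bound grow at least exponentially with the SNR, and their lower bound lets the learner know the covariance. This leaves open the setting of most results on benign overfitting, in which the signal is strong or the spectrum decays slowly. There, not knowing the covariance is a central difficulty.

We study the same model. A latent label $\Yt$ is uniform on $\{\pm1\}$, and
\begin{equation}\label{eq:model}
X=\Yt\mu+Z,\quad Z\sim\cN(0,\Sigma),\qquad
Y=\begin{cases}-\Yt&\text{with probability }p,\\ \Yt&\text{with probability }1-p.\end{cases}
\end{equation}
Here $\mu\in\R^d$, $\Sigma\succ0$ and $p\in[0,1/2)$, and $\Yt$, $Z$ and the flip are independent. The learner observes $n$ independent copies of $(X,Y)$. We write $\eps:=1-2p$.

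We show that one spectral scale governs this problem. It is the number $\xi_n$ at which the effective rank of the \emph{squared} covariance equals $n$. Roughly speaking, the geometry of $\Sigma$ can be exploited above $\xi_n$ and not below it. Regularising the Bayes SNR at this scale gives the quantity $\Delta_n$, defined in \eqref{eq:Delta}.

\subsection{Main Contributions}

Fix an accuracy $\delta\in(0,1)$. In the first three items, $C$ depends on $\delta$ alone. Errors are measured against the latent label.

\begin{itemize}[leftmargin=*]
\item (Achievability) One procedure has error at most $\Phi(\delta-(1-\delta)\Delta_{n/C})$ on every problem, with probability at least $1-Ce^{-n\eps^2/C}$ (Theorem~\ref{thm:upper}). Label noise thus affects only the confidence. A polynomial-time version has the same guarantee with $\Delta_{n\eps^2/C}$.

\item (Impossibility) On every problem, every rotation-invariant learner has error at least $\Phi(-(1+\delta)\Delta_{Cn})$ with high probability, even with clean labels (Theorem~\ref{thm:lower}). This covers GD with any loss, dot-product and radial kernels, and fully connected networks trained by GD from a Gaussian initialisation. Any other learner has at least half this expected error on some rotation of the problem.

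\item Together, the two bounds give the sample complexity of each problem (Theorem~\ref{thm:match}). In particular, vanishing error is governed by whether $\mu^\top(\Sigma+\xi_nI)^{-1}\mu$ diverges. The known exponents for isotropic, low-dimensional and nearly flat covariances are special cases (Corollary~\ref{cor:examples}). To our knowledge, this is the first characterisation that holds for all $(\mu,\Sigma)$.

\item (Limits of early stopping) No stopping rule makes logistic GD optimal, even for the polynomial spectra of \cite{BLR} (Theorem~\ref{thm:gd} and Table~\ref{tab}). For general spectra, GD with any prescribed sample size can stay at chance level on a problem that can be learned from $O(\eps^{-2})$ samples.
\end{itemize}

\begin{table}[t]
\caption{Summary of main results. The last two columns refer to the means constructed in Theorem~\ref{thm:gd}, with $\lambda_i(\Sigma)\asymp i^{-2a}$ and $a>1/2$.}\label{tab}
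\centering
\begin{tabular}{lccc}
\toprule
Error & Arbitrary $\mu,\Sigma$ & Polynomial decay, $p>0$ & Polynomial decay, $p=0$\\
\midrule
Optimal & $\approx\Phi(-\Delta_{\Theta(n)})$ & $\le\exp(-cn^{2a})$ & $\le\exp(-cn^{2a})$\\
Best GD iterate & can be $\approx1/2$ with $\Delta_2$ large & $\ge\exp(-Cn^{2a/(2a+1)})$ & $\ge n^{-C}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

The closest upper bounds are those of Tsigler, Chamon, Frei and Bartlett \cite{TCFB}. With clean labels, they show that ridge regression behaves like $(\Sigma+\Lambda I/n)^{-1}\mu$ plus a noise term. They allow negative penalties, provided that $\Lambda/n\gtrsim\lambda_{k+1}+(\sum_{i>k}\lambda_i^2/n)^{1/2}$ for some $k$ small compared with $n$. The edge of this range is essentially our scale $\xi_n$, and Theorem~\ref{thm:lower} shows that it limits every invariant method. With label noise, their bound stops improving as $\mu$ grows. Theorem~\ref{thm:upper} shows that this saturation can be avoided, without tuning to $\Sigma$.

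Optimal error exponents are known in several special cases. Ndaoud \cite{Nda} obtained $\|\mu\|^4/(\|\mu\|^2+d/n)$ as the effective squared SNR for $\Sigma=I$. For general $\Sigma$, the exponent $\min\{\|\mu\|^2/\|\Sigma\|,\,n\|\mu\|^4/\|\Sigma\|_F^2\}$ is attained up to constants in \cite{GV,AFW}. Minsker, Ndaoud and Shen \cite{MNS} show that it is minimax over means of a given Euclidean length. For a particular mean it can be arbitrarily pessimistic. The Bayes exponent is attained in low dimension by Chen and Zhang \cite{CZ}, and for $n\gg d\log n$ by Davis, D\'iaz and Wang \cite{DDW}. Yi et al.\ \cite{Yi} study the effect of $p$ on sparse detection with known covariance.

Several of our tools are established. The Max-Cut objective and the relabelling iteration come from \cite{DDW}. Restricting to the span of a subsample is the Nystr\"om method, and the projection inequality behind Lemma~\ref{lem:span} is standard in its analysis \cite{RCR,Bach}. Lower bounds based on rotation invariance or on the span of the data go back to \cite{Ng,WV}. Ayme and Loureiro \cite{AL} prove such bounds for invariant linear rules in regression. Our lower bound treats nonlinear rules and remains accurate for exponentially small errors.

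Efron \cite{Efr} showed that logistic regression is inefficient for well-separated Gaussian classes in fixed dimension. Theorem~\ref{thm:gd} gives overparameterised statements along the whole GD path. Its third part uses a spike above a flat tail, as does the regression example in \cite{WuRisk}, together with a balancing argument related to that of \cite{CL}.

\paragraph{Notation:} The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d>0$, with orthonormal eigenvectors $u_i$. We write $\|x\|_M^2=x^\top Mx$ and $\Gamma:=\Sigma+\mu\mu^\top=\E XX^\top$. The standard normal density and distribution function are $\phi$ and $\Phi$. A scalar added to a matrix means a multiple of the identity. We set $\sign(0)=1$. Constants, including those in $\lesssim$ and $\asymp$, are universal unless stated otherwise.

\section{Problem Setup}\label{sec:setup}

The \emph{error} of a classifier $h$ is $R(h):=\mathbb P(h(X)\ne\Yt)$, averaged over any internal randomness. Its zero-one risk against the observed label is $p+\eps R(h)$. The linear classifier $x\mapsto\sign(x^\top w)$ has
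\[
R(w)=\Phi(-q(w)),\qquad q(w):=\mu^\top w/\|w\|_\Sigma .
\]
The Bayes error is $\Phi(-\Delta)$, where $\Delta:=\|\mu\|_{\Sigma^{-1}}$, and it is attained at $w^*=\Sigma^{-1}\mu$.

\paragraph{Optimality on a single problem:} A learner that knows $(\mu,\Sigma)$ needs no data, so something must be withheld. We withhold only the coordinate system. Define
\[
\mathfrak M_n(\mu,\Sigma,p):=\inf_{\widehat h}\ \sup_{O}\ \E\,R(\widehat h_S),
\]
where $O$ ranges over orthogonal matrices, and both the sample $S$ and the error refer to the parameters $(O\mu,O\Sigma O^\top,p)$. The procedure $\widehat h$ may depend on $\mu$, $\Sigma$ and $p$. We call a procedure \emph{invariant} if its probability of predicting $-1$ at $x$ is unchanged when the same orthogonal map is applied to $x$ and to all training covariates.

\paragraph{The learnable SNR:} For real $k\in(0,d)$, let $\xi_k>0$ be the solution of
\begin{equation}\label{eq:xi}
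\sum_{i=1}^d\frac{\lambda_i^2}{\lambda_i^2+\xi_k^2}=k,
\end{equation}
and set $\xi_k=0$ for $k\ge d$. Define $\Delta_k\ge0$ by
\begin{equation}\label{eq:Delta}
\Delta_k^2:=A_k+\frac{T_k^2}{1+A_k},\qquad
A_k:=\mu^\top\Sigma(\Sigma^2+\xi_k^2)^{-1}\mu,\quad
T_k:=\xi_k\,\mu^\top(\Sigma^2+\xi_k^2)^{-1}\mu .
\end{equation}
The next lemma relates $\Delta_k$ to the squared risk $L(w):=\E(X^\top w-\Yt)^2$. It is proved in Appendix~\ref{app:setup}.

\begin{lemma}[Properties of the learnable SNR]\label{lem:snr}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item $(1+\Delta_k^2)^{-1}=1-\mu^\top\Gamma(\Gamma^2+\xi_k^2)^{-1}\mu=\min_w\{L(w)+\xi_k^2\|w\|_{\Gamma^{-1}}^2\}$.
\item $\Delta_k$ is nondecreasing in $k$ and equals $\Delta$ for $k\ge d$. If $k\le l<d$, then $1+\Delta_l^2\le(\xi_k/\xi_l)^2(1+\Delta_k^2)$.
\item With $s_k:=\mu^\top(\Sigma+\xi_k)^{-1}\mu$, we have $\frac23s_k\le1+\Delta_k^2\le(1+2s_k)^2$.
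\item $\xi_k^2\le\frac2k\sum_{i>k/2}\lambda_i^2$. For integers $k\le d/2$, also $\xi_k\ge\lambda_{2k}$.
\end{enumerate}
\end{lemma}

\paragraph{Training via self-training in a span:} The procedure uses two constants $c_\delta\in(0,1/2)$ and $\psi_\delta\in(0,1)$ that depend only on $\delta$. Let $V$ be the span of the first $m$ covariates. The other $N=n-m$ covariates form the rows of $\bX$, and $\mathbf Y$ is the vector of their observed labels. Put
\[
\widehat\psi(w):=\frac{\|\bX w\|_1}{\sqrt N\,\|\bX w\|}.
\]
An initial vector $w_0\in V$ is chosen in one of two ways.
\begin{itemize}[leftmargin=*]
\item \emph{Least squares.} Take $m=\lfloor c_\delta\eps^2n\rfloor$, and let $w_0$ minimise $\|\mathbf Y-\bX w\|$ over $V$.
\item \emph{Max-Cut.} Take $m=\lfloor c_\delta n\rfloor$, and let $w_0$ maximise $\widehat\psi$ over $V\setminus\{0\}$. Choose its sign so that $\mathbf Y^\top\sign(\bX w_0)\ge0$.
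\end{itemize}
If $\widehat\psi(w_0)<\psi_\delta$, return $\widehat w=w_0$. Otherwise run $\lceil\log_2N\rceil+2$ rounds of
\begin{equation}\label{eq:iter}
w_{t+1}=\operatorname*{arg\,min}_{w\in V}\|\sign(\bX w_t)-\bX w\|,
\end{equation}
and return the last iterate as $\widehat w$.

\begin{remark}[Computation]
The least-squares version solves $O(\log n)$ regressions on the features $x\mapsto X_i^\top x$, $i\le m$. It runs in polynomial time, and any known lower bound on $\eps$ may replace $\eps$ in its definition and guarantee. The Max-Cut version does not use $p$. It maximises $\|Hy\|$ over $y\in\{\pm1\}^N$, where $H$ is the projection onto $\bX V$, and we make no efficiency claim for it. A computational barrier at $p=1/2$ is conjectured in \cite{DDW}.
\end{remark}

\section{The Optimal Learning Curve}\label{sec:main}

We state the upper bound in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:match} combines them.

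\subsection{Upper Bound for Self-Training}\label{sec:upper}

\begin{thm}[Upper bound]\label{thm:upper}
For each $\delta\in(0,1)$ there are $c_\delta$, $\psi_\delta$ and $C$, depending only on $\delta$, such that the following holds for all $d,n,\mu,\Sigma,p$. With probability at least $1-Ce^{-n\eps^2/C}$,
\[
R(\widehat w)\le\Phi\big(\delta-(1-\delta)\Delta_k\big),
\]
where $k=n/C$ for the Max-Cut version and $k=n\eps^2/C$ for the least-squares version.
\end{thm}

The proof is in Appendix~\ref{app:upper}. The Max-Cut version uses the labels only to choose between $\widehat w$ and $-\widehat w$. In view of Theorem~\ref{thm:lower}, unlabelled data and one correct bit are therefore worth as much as fully labelled data on every problem, up to $\delta$ and a constant factor in the sample size.

\subsubsection{Proof Techniques}

\paragraph{Approximation by a random span:} The first step shows that a span of $O(k)$ covariates already contains a classifier with SNR close to $\Delta_k$.

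\begin{lemma}[Approximation]\label{lem:span}
Let $\theta\in(0,1/2]$ and $m\ge C(k+1)/\theta^2$. With probability at least $1-e^{-c\theta^2m}$,
\[
L_V:=\min_{w\in V}L(w)\le\frac{1}{(1-\theta)(1+\Delta_k^2)} .
\]
\end{lemma}

The risk $L$ measures distances in the $\Gamma$-norm, and the vectors $\Gamma^{1/2}X_i$ have covariance $\Gamma^2$. This is why squared eigenvalues appear in \eqref{eq:xi}.

\paragraph{Estimation with relative error:} For strong signals $L_V$ can be much smaller than $1/n$, so an additive estimation error of order $m/n$ is too large. Such an error is what regression on noisy labels produces. We show that the fraction $f_t$ of wrong labels in \eqref{eq:iter} satisfies $f_{t+1}\le f_t/2+2L_V$. The final estimation error is then a small multiple of $L_V$ itself.

\subsection{Statistical Lower Bound}\label{sec:lower}

\begin{thm}[Statistical lower bound]\label{thm:lower}
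There is a universal constant $C$ such that the following holds for all $d,n,\mu,\Sigma,p$ and $\delta\in(0,1)$. With probability at least $1-3e^{-2n}$, every invariant procedure satisfies
\[
R(\widehat h_S)\ge\Phi\big(-(1+\delta)\Delta_{Cn/\delta^2}\big).
\]
This remains true if the procedure is given the latent labels.
\end{thm}

The proof, in Appendix~\ref{app:lower}, starts from the fact that an invariant classifier sees a test point $x$ only through $\|x\|$ and the projection of $x$ onto the span of the data. The norm cannot simply be ignored, because it carries information about directions outside the span.

We first split $\mu=h+\mu'$, where $\mu'$ is orthogonal to the data and
\[
\|h\|_{\Sigma^{-1}}^2+\xi_k^{-2}\|\mu'\|_\Sigma^2\le(1+\delta/2)^2\Delta_k^2 .
\]
The first term limits what the projection reveals. We then show that the conditional law of $\|x\|^2$ is smooth at the scale $\xi_k\sqrt k$, so the second term limits what the norm reveals.

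\subsection{Statistical Optimality for Arbitrary Covariance Spectrum}\label{sec:match}

\begin{thm}[Optimal learning curve]\label{thm:match}
For each $\delta\in(0,1)$ there is $C=C(\delta)$ such that, for all $d,n,\mu,\Sigma,p$,
\[
\max\Big\{\tfrac12\Phi\big(-(1+\delta)\Delta_{Cn}\big),\ \tfrac14(1-\eps^2)^n\Big\}
\le\mathfrak M_n(\mu,\Sigma,p)\le
\Phi\big(\delta-(1-\delta)\Delta_{n/C}\big)+Ce^{-n\eps^2/C}.
\]
Along any sequence of problems indexed by $n\to\infty$, the following are therefore equivalent:
\begin{enumerate}[label=(\alph*),nosep]
\item $\mathfrak M_{Kn}\to0$ for some integer constant $K$;
\item $n\eps^2\to\infty$, and $\mu^\top(\Sigma+\xi_{Kn})^{-1}\mu\to\infty$ for some constant $K$.
\end{enumerate}
\end{thm}

One procedure attains the upper bound on all problems. The theorem thus also bounds the minimax error over any rotation-invariant class, on replacing $\Delta_k$ by its infimum over the class. If $\xi_{n/C}\lesssim\xi_{Cn}$, as for polynomial decay with $d\gg n$, then Lemma~\ref{lem:snr}(ii) shows that $1+\Delta_{n/C}^2$ and $1+\Delta_{Cn}^2$ are both of order $1+\Delta_n^2$.

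\begin{cor}[Explicit forms]\label{cor:examples}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item If $\Sigma=I$ and $k\le d$, then $\Delta_k^2=\Delta^2(1+\Delta^2)/(\Delta^2+d/k)$.
\item Let $D_k:=\|\mu\|^4/(\|\mu\|_\Sigma^2+\|\Sigma\|_F^2/k)$. Then $\Delta_k^2\ge D_k-1$ always, and $\Delta_k^2\le4D_k+1$ whenever $\|\Sigma\|_F^2\ge2k\lambda_1^2$.
\item Let $\lambda_i\asymp i^{-2a}$ and $(\mu^\top u_i)^2\asymp i^{-b}$, with $a>1/4$ and $1<b<2a+1$. Then $\Delta_k^2\asymp k^{2a+1-b}$ for integers $1\le k\le d/2$, with constants depending on $a$, $b$ and those in the hypotheses.
\end{enumerate}
\end{cor}

For large $\Delta$, part (i) is the exponent of \cite{Nda}. Part (ii) shows that $1+\Delta_n^2$ is never of smaller order than the exponents of \cite{GV,AFW,MNS}. It also shows that the max-margin exponent of \cite{CGB}, where it applies, cannot be improved in order by any invariant learner when $\|\Sigma\|_F^2\gg n\lambda_1^2$. In part (iii), $D_k$ is bounded, while the optimal exponent grows polynomially.

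\begin{remark}[Fixed SNR]\label{rem:rates}
Suppose that $\Delta\asymp1$, $\|w^*\|\lesssim1$ and $p$ is fixed. With $m=\lceil Ck\rceil$ and $1\le k\le cn$, the least-squares vector satisfies $R(w_0)-\Phi(-\Delta)\lesssim k/n+\xi_k$ with probability at least $1-Ce^{-k}$. Optimising $k$ gives the rates $n^{-2a/(2a+1)}$ and $\log n/n$ that \cite{BLR} obtain for polynomial and exponential decay.
\end{remark}

Theorem~\ref{thm:match}, Corollary~\ref{cor:examples} and Remark~\ref{rem:rates} are proved in Appendix~\ref{app:match}.

\section{Early Stopping Lower Bound}\label{sec:gd}

Let $\ell(z)=\log(1+e^{-z})$ and $\Lh(w)=\frac1n\sum_i\ell(Y_iX_i^\top w)$. In this section and Appendix~\ref{app:gd}, $w_t$ denotes the GD iterate:
\[
w_0=0,\qquad w_{t+1}=w_t-\gamma\nabla\Lh(w_t),\qquad 0<\gamma\le1/\beta,\qquad \beta:=\Big\|\frac1n\sum_iX_iX_i^\top\Big\| .
\]
This includes the step sizes of \cite{BLR}. The following bounds hold for all iterates at once, so they cover oracle stopping rules and the max-margin limit.

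\begin{thm}[Early stopping lower bound]\label{thm:gd}
In each case below, the bound on $R(w_t)$ holds simultaneously for all $t\ge1$ with probability at least $0.9$.
\begin{enumerate}[label=(\roman*)]
\item Let $\lambda_i\asymp i^{-2a}$ with $a>1/2$, and fix $p\in(0,1/2)$. For large $n$ and $d\ge4n$, there is $\mu$ with $\|\mu\|\le2$ such that $1+\Delta_k^2\gtrsim k^{2a}$ for $1\le k\le n$, whereas
\[
R(w_t)\ge\exp\big(-Cn^{2a/(2a+1)}\big).
\]
\item For the same spectra and $p=0$, there is $\mu$ with the same bound on $\Delta_k$ for which $R(w_t)\ge n^{-C}$.
\item For every $n$, $p$ and $x>2$, there are $d,\mu,\Sigma$ with $\Delta_2\ge x$ for which $R(w_t)\ge\frac12-\frac1x$.
\end{enumerate}
In (i) and (ii), the constants depend on $a$, $p$ and the constants in $\lambda_i\asymp i^{-2a}$.
\end{thm}

In (i) and (ii), the polynomial-time version of Theorem~\ref{thm:upper} has error at most $\exp(-cn^{2a})$ with high probability. In (i), the minimax rate of \cite{BLR} reappears as the reciprocal of our bound on the exponent of GD. There is no conflict with their theorem, since here the SNR grows with $n$.

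The three failures have different causes. In (i), GD starts to fit the label noise before it has found the low-variance part of the signal. In (ii), the iterates are nonnegative combinations of the vectors $Y_iX_i$, and such combinations cannot cancel the high-variance part of the mean. In (iii), a flat tail forces GD to weight all samples almost equally.

\section{Conclusion}

For every two-class Gaussian mixture of the form \eqref{eq:model} with unknown coordinates, the optimal learning curve is $\Phi(-\Delta_n)$, in the sense of Theorem~\ref{thm:match}. Label noise affects it only through the difficulty of deciding which cluster is which. Early-stopped GD does not follow this curve, whereas self-training in the span of a subsample does.

Three limitations remain. The constant factor in $n$ matters for spectra on which $\xi_k$ drops abruptly, and there we determine the sample size needed for a given error rather than the error at a given sample size. The slack $\delta$ means that we do not determine the problem-by-problem rate of the excess risk at fixed SNR. Finally, the version whose sample cost is additive in $\eps^{-2}$ uses exhaustive search.

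\appendix
\section*{Technical Appendices}

\section{Proofs Omitted from Section~\ref{sec:setup}}\label{app:setup}

Put $v:=\Gamma^{-1/2}\mu$, so that $\|v\|^2=\Delta^2/(1+\Delta^2)$ and
\begin{equation}\label{eq:L}
L(w)=1-2\mu^\top w+\|w\|_\Gamma^2=1-\|v\|^2+\|\Gamma^{1/2}w-v\|^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:snr}]
We drop the index $k$ from $\xi_k$, $A_k$ and $T_k$.

(i) Let $z:=\mu^\top(\Sigma-\mathrm i\xi)^{-1}\mu=A+\mathrm iT$. The Sherman--Morrison formula gives $1-\mu^\top(\Gamma-\mathrm i\xi)^{-1}\mu=1/(1+z)$. Taking real parts,
\[
1-\mu^\top\Gamma(\Gamma^2+\xi^2)^{-1}\mu=\frac{1+A}{(1+A)^2+T^2}=\frac1{1+\Delta_k^2}.
\]
The left side is the minimum of $1-2\mu^\top w+w^\top(\Gamma+\xi^2\Gamma^{-1})w$.

(ii) By (i),
\begin{equation}\label{eq:bias}
(1+\Delta_k^2)^{-1}=1-\|v\|^2+\xi^2v^\top(\Gamma^2+\xi^2)^{-1}v .
\end{equation}
This is nondecreasing in $\xi$, and it is nonincreasing after division by $\xi^2$. Moreover, $\xi_k$ is nonincreasing in $k$.

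(iii) Since $\lambda^2+\xi^2\le(\lambda+\xi)^2\le2(\lambda^2+\xi^2)$, we have $s_k\le A+T\le2s_k$. Now use $\max\{A,2T\}\le1+\Delta_k^2\le(1+A+T)^2$.

(iv) We may assume $k<d$. The sum in \eqref{eq:xi} is at most $k/2+\xi^{-2}\sum_{i>k/2}\lambda_i^2$. For integers $k\le d/2$, it is at least $2k\lambda_{2k}^2/(\lambda_{2k}^2+\xi^2)$.
\end{proof}

\section{Proof of the Upper Bound}\label{app:upper}

For any $w\in\R^d$ and $s\in\R$, the variable $X^\top w-s\Yt=(\mu^\top w-s)\Yt+Z^\top w$ is subgaussian with variance proxy equal to its variance. All concentration bounds below therefore have universal constants.

\subsection{Approximation by a Random Span}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
If $k\ge d$, then $V=\R^d$ almost surely and there is nothing to prove. Otherwise let $\xi=\xi_k$ and $W:=\Gamma^2+\xi^2$. The vectors $W^{-1/2}\Gamma^{1/2}X_i$ are centred and subgaussian, with covariance $\Gamma^2W^{-1}\preceq I$. Its trace is at most $k+1$, because $\lambda_i(\Gamma)\le\lambda_{i-1}$ for $i\ge2$.

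By \cite[Theorem 9]{KL}, for $t\ge1$ and $m\ge k+1+t$, their sample covariance is within $C\sqrt{(k+1+t)/m}$ of its mean in operator norm, with probability at least $1-e^{-t}$. Take $t=c\theta^2m$ and write $\widehat G:=\frac1m\sum_{i\le m}\Gamma^{1/2}X_iX_i^\top\Gamma^{1/2}$. Then $\widehat G+\xi^2\succeq(1-\theta)W$.

Let $\Pi$ be the projection onto $\ker\widehat G=(\Gamma^{1/2}V)^\perp$. We obtain
\begin{equation}\label{eq:proj}
\Pi\preceq\xi^2(\widehat G+\xi^2)^{-1}\preceq\frac{\xi^2}{1-\theta}(\Gamma^2+\xi^2)^{-1}.
\end{equation}
By \eqref{eq:L}, $L_V=1-\|v\|^2+v^\top\Pi v$. Comparing with \eqref{eq:bias} finishes the proof.
\end{proof}

\subsection{Concentration Within the Span}

From now on we condition on $V$, which is independent of the remaining $N$ samples. Let $w^\circ$ minimise $L$ over $V$. Define $r(w):=\mu^\top w/\|w\|_\Gamma$ and $r_V:=\max_{w\in V\setminus\{0\}}r(w)$. By \eqref{eq:L}, for $w\in V$,
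\[
\mu^\top w=w^\top\Gamma w^\circ,\qquad L(w)=L_V+\|w-w^\circ\|_\Gamma^2,\qquad r_V=\|w^\circ\|_\Gamma,\qquad L_V=1-r_V^2 .
\]
Also $q=r/\sqrt{1-r^2}$, and
\begin{equation}\label{eq:scale}
\min_{s\in\R}L(sw)=1-r(w)^2=\frac1{1+q(w)^2}.
\end{equation}
If $L(w)<1$, then $r(w)>0$. If $r(w)>0$, Markov's inequality and \eqref{eq:scale} give $R(w)\le1-r(w)^2$.

For $r\in[0,1]$ and $g\sim\cN(0,1)$, let $\psi(r):=\E|r+\sqrt{1-r^2}\,g|$. Then $\E|X^\top w|=\psi(|r(w)|)\|w\|_\Gamma$. Differentiation gives
\[
\psi'(r)=2\Phi(q)-1-2q\phi(q)>0\qquad\text{for }q=r/\sqrt{1-r^2}>0 .
\]
Hence $\psi$ is strictly increasing on $[0,1]$ and has a uniformly continuous inverse.

Write $\|y\|_N^2:=\|y\|^2/N$. Let $H$ be the projection onto $\bX V$, let $\widetilde{\mathbf Y}$ be the vector of latent labels, and put $e:=\widetilde{\mathbf Y}-\bX w^\circ$.

\begin{lemma}\label{lem:conc}
Let $\theta,\zeta\in(0,1/4)$ and $\vartheta:=C_0\zeta\log(3/\zeta)$, for a suitable universal $C_0$. There is $c=c(\theta,\zeta)>0$ such that, if $m\le cN$, the following hold with probability at least $1-Ce^{-cN}$.
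\begin{enumerate}[label=(\alph*),nosep]
\item For all $w\in V$ with $\|w\|_\Gamma=1$, we have $|\|\bX w\|_N-1|\le\theta$ and $|\widehat\psi(w)-\psi(|r(w)|)|\le3\theta$.
\item For all nonzero $w\in V$, the fraction of entries where $\sign(\bX w)$ and $\widetilde{\mathbf Y}$ differ is within $\theta$ of $R(w)$.
\item $\|Hy\|_N^2\le\vartheta\|y\|_N^2$ for all $y\in\R^N$ with at most $\zeta N$ nonzero entries.
\item $\|e\|_N^2\le2L_V$ and $\|He\|_N^2\le\theta L_V$.
\end{enumerate}
\end{lemma}

\begin{proof}
In a $\Gamma$-orthonormal basis of $V$, the design has independent isotropic subgaussian rows of dimension at most $m$. We use the standard bounds in \cite[Chapters 2, 4 and 8]{Ver}.

(a) The singular values of the design lie within $C(\sqrt m+t)$ of $\sqrt N$, with probability at least $1-2e^{-t^2}$. This gives the first claim. It also makes $w\mapsto\|\bX w\|_1/N$ a $2$-Lipschitz function in the $\Gamma$-norm. Hoeffding's inequality on a net of size $(C/\theta)^m$ shows that this function is uniformly within $\theta$ of its mean on the unit sphere. The second claim follows.

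(b) This is the Vapnik--Chervonenkis inequality for halfspaces in dimension $m$.

(c) A fixed set of at most $\zeta N$ rows has operator norm at most $C(\sqrt{\zeta N}+\sqrt m+t)$, with probability at least $1-2e^{-t^2}$. There are at most $(3/\zeta)^{\zeta N}$ such sets, so we take $t^2=2\zeta N\log(3/\zeta)$. Now use $\|Hy\|=\sup_{w\in V}y^\top\bX w/\|\bX w\|$ and (a).

(d) The entries of $e$ are subgaussian with variance $L_V$, so Bernstein's inequality gives the first claim. For $w\in V$ with $\|w\|_\Gamma=1$, the products $e_i(\bX w)_i$ are centred, with subexponential norm $O(\sqrt{L_V})$. Bernstein's inequality on a $\frac12$-net gives $\sup_we^\top\bX w/N\le\frac12\sqrt{\theta L_V}$. With (a), this is the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
We choose the constants in the following order.
\begin{itemize}[nosep]
\item Take $\zeta$ so that $128\vartheta\le\delta^2/4$, and set $\psi_\delta:=\psi(1-\zeta/16)$.
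\item Take $\omega\le\zeta/64$ so that $r/\sqrt{1-r^2}$ varies by at most $\delta/2$ on subintervals of $[-\frac12,1-\frac{\zeta}{64}]$ of length $\omega$.
\item Take $\theta\le\min\{\delta^2/16,\omega/24\}$ so that $|\psi(r)-\psi(r')|\le6\theta$ implies $|r-r'|\le\omega/3$.
\item Take $c_\delta$ small, and then $C$ large.
\end{itemize}
We may assume that $n\eps^2\ge C$, since otherwise the probability bound is vacuous. Lemmas~\ref{lem:span} and~\ref{lem:conc} then apply, and we work on their events.

\paragraph{Step 1: The initial vector satisfies $r(w_0)\ge r_V-\omega$.}
Consider least squares first. Since $\E YX=\eps\mu$, the variable $(Y-\eps X^\top w^\circ)X^\top w$ is centred for $w\in V$. For $\|w\|_\Gamma=1$ it has subexponential norm $O(1)$. By Bernstein's inequality on a $\frac12$-net, its empirical mean is at most $\theta\eps$ for all such $w$, except with probability $2\cdot5^me^{-c\theta^2\eps^2N}$. The normal equations and (a) give $\|u-w^\circ\|_\Gamma\le2\theta$ for $u:=w_0/\eps$. Hence
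\[
r(w_0)=u^\top\Gamma w^\circ/\|u\|_\Gamma\ge\|u\|_\Gamma-2\theta\ge r_V-4\theta .
\]

For Max-Cut, (a) gives $\psi(|r(w_0)|)\ge\psi(r_V)-6\theta$, so $|r(w_0)|\ge r_V-\omega/3$. If $|r(w_0)|\le\omega/3$, the claim holds for either sign. Otherwise let $\bar w\in\{\pm w_0\}$ be the vector with $r(\bar w)>\omega/3$. Then $R(\bar w)\le\frac12-\frac{\omega}{12}$, so (b) gives $\widetilde{\mathbf Y}^\top\sign(\bX\bar w)\ge\omega N/12$. The flips are independent of $(\bX,\widetilde{\mathbf Y},\bar w)$. By Hoeffding's inequality, $\mathbf Y^\top\sign(\bX\bar w)>0$ except with probability $e^{-c\omega^2\eps^2N}$, and then $w_0=\bar w$.

\paragraph{Step 2: The case $\widehat\psi(w_0)<\psi_\delta$.}
By (a), $|r(w_0)|\le1-\zeta/32$, so Step 1 gives $r_V\le1-\zeta/64$. Put $q_V:=r_V/\sqrt{1-r_V^2}$. The choice of $\omega$ gives $q(w_0)\ge q_V-\delta/2$. By Lemma~\ref{lem:span}, $1+q_V^2=1/L_V\ge(1-\theta)(1+\Delta_k^2)$, so $q_V\ge(1-\theta)\Delta_k-\sqrt\theta$. Therefore $q(\widehat w)\ge(1-\delta)\Delta_k-\delta$.

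\paragraph{Step 3: The case $\widehat\psi(w_0)\ge\psi_\delta$.}
Now $r_V\ge|r(w_0)|\ge1-\zeta/8$, and $r(w_0)>0$ by Step 1. Thus $L_V\le\zeta/4$ and $R(w_0)\le\zeta/4$. Let $y_t:=\sign(\bX w_t)$, and let $f_t$ be the fraction of entries where $y_t$ and $\widetilde{\mathbf Y}$ differ. By (b), $f_0\le\zeta$.

Suppose that $f_t\le\zeta$. We have $\bX w_{t+1}=Hy_t$, and each wrong sign contributes at least $1$ to $\|Hy_t-\widetilde{\mathbf Y}\|^2$. By (c) and (d),
\[
f_{t+1}\le\|H(y_t-\widetilde{\mathbf Y})\|_N^2+\|(I-H)e\|_N^2\le4\vartheta f_t+2L_V\le f_t/2+2L_V .
\]
By induction, $f_t\le\min\{\zeta,\,2^{-t}+4L_V\}$ for all $t$.

Take $t=\lceil\log_2N\rceil+1$. Either $f_t=0$ or $2^{-t}\le1/(2N)\le f_t/2$. In both cases $f_t\le8L_V$. Since $\bX(\widehat w-w^\circ)=H(y_t-\widetilde{\mathbf Y})+He$, we get
\[
\|\widehat w-w^\circ\|_\Gamma^2\le2\|\bX(\widehat w-w^\circ)\|_N^2\le16\vartheta f_t+4\theta L_V\le\tfrac12\delta^2L_V .
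\]
Hence $L(\widehat w)\le(1+\delta^2/2)L_V<1$, so $q(\widehat w)>0$. By \eqref{eq:scale} and Lemma~\ref{lem:span}, $1+q(\widehat w)^2\ge(1-\delta^2)(1+\Delta_k^2)$. This again gives $q(\widehat w)\ge(1-\delta)\Delta_k-\delta$.
\end{proof}

\section{Proof of the Statistical Lower Bound}\label{app:lower}

Let $k=Kn$ with $K=C/\delta^2$. If $k\ge d$, Theorem~\ref{thm:lower} follows from the Bayes bound. We therefore assume $\xi:=\xi_k>0$, and write $A=A_k$ and $T=T_k$.

\subsection{Splitting the Mean}

\begin{lemma}\label{lem:split}
With probability at least $1-3e^{-2n}$, there is a vector $\mu'$ orthogonal to $X_1,\dots,X_n$ with
\[
J(\mu'):=\|\mu-\mu'\|_{\Sigma^{-1}}^2+\xi^{-2}\|\mu'\|_\Sigma^2\le(1+\delta/2)^2\Delta_k^2 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Duality.} Define
\[
M:=\xi^2\Sigma(\Sigma^2+\xi^2)^{-1},\qquad B:=\Sigma^2(\Sigma^2+\xi^2)^{-1},\qquad\nu:=\xi^2(\Sigma^2+\xi^2)^{-1}\mu .
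\]
Completing the square gives $J(\mu')=A+\|\mu'-\nu\|_{M^{-1}}^2$. Let $V_n$ be the span of the covariates. Choose $\bar w\in V_n$ with $w^\top M\bar w=w^\top\nu$ for all $w\in V_n$, and put $\mu':=\nu-M\bar w$. Then $\mu'\perp V_n$ and
\begin{equation}\label{eq:dual}
J(\mu')=A+\|\bar w\|_M^2=A+\sup_{w\in V_n\setminus\{0\}}\frac{(w^\top\nu)^2}{\|w\|_M^2}.
\end{equation}
Working in the eigenbasis of $\Sigma$, one checks that
\[
\mu^\top\nu=\xi T,\qquad\|\mu\|_M^2=\xi^2A,\qquad\|\nu\|_\Sigma^2\le\xi^2A,\qquad\|M\mu\|_\Sigma^2\le\xi^4A .
\]

\textbf{Step 2: Concentration.} Let $\bZ$ have rows $(\Yt_iX_i-\mu)^\top$. Then $\bZ=G\Sigma^{1/2}$ for a standard Gaussian $n\times d$ matrix $G$. Each of the following has probability at least $1-e^{-2n}$:
\[
\|\bZ\nu\|\le3\sqrt n\|\nu\|_\Sigma,\qquad
\|\bZ M\mu\|\le3\sqrt n\|M\mu\|_\Sigma,\qquad
\min_{\|\alpha\|=1}\|B^{1/2}G^\top\alpha\|\ge\tfrac12\sqrt{Kn}.
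\]
The first two follow from concentration of the norm of a Gaussian vector. For the third, note that $\|B\|\le1$ and $\tr B=Kn$. The minimum is a $1$-Lipschitz function of $G$, and by Gordon's inequality its mean is at least $\sqrt{\tr B}-C'\sqrt n$. Gaussian concentration gives the claim for large $K$.

\textbf{Step 3: Bounding the supremum.} Each $w\in V_n$ equals $b\mu+\bZ^\top\alpha$ with $b=\sum_i\alpha_i$. Put $\varrho:=\sqrt n\|\alpha\|\ge|b|$ and $\theta:=\delta/2$. Since $\Sigma M=\xi^2B$, Step 2 gives
\begin{align*}
\xi^{-1}|w^\top\nu|&\le|b|T+3\varrho\sqrt A,\\
\xi^{-2}\|w\|_M^2&\ge b^2A-6|b|\varrho\sqrt A+K\varrho^2/4\ \ge\ (1-\theta)(1+A)b^2+9\varrho^2/\theta .
\end{align*}
The last inequality uses $6|b|\varrho\sqrt A\le\theta b^2A+9\varrho^2/\theta$, then $\varrho\ge|b|$ and $K/4\ge1+18/\theta$. By Cauchy--Schwarz and \eqref{eq:dual},
\[
J(\mu')\le A+\frac{T^2}{(1-\theta)(1+A)}+\theta A\le\frac{\Delta_k^2}{1-\theta}\le(1+\theta)^2\Delta_k^2 .\qedhere
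\]
\end{proof}

\subsection{Smoothness of the Squared Norm}

The next lemma uses the integration-by-parts method of Malliavin calculus \cite[Sections 1.3 and 2.1]{Nua}.

\begin{lemma}\label{lem:tv}
Let $Q=\sum_i\sigma_i(g_i+a_i)^2$ be a finite sum, with $\sigma_i>0$, $a_i\in\R$ and $g$ standard Gaussian. Suppose that $\kappa:=\xi^{-2}\sum_i\min\{\sigma_i,\xi\}^2\ge8$. Then the total variation distance between $Q$ and $Q+s$ is at most $|s|/(\xi\sqrt\kappa)$.
\end{lemma}

\begin{proof}
Put $x=g+a$, $\bar\sigma_i=\min\{\sigma_i,\xi\}$ and $D=\sum_i\bar\sigma_i^2x_i^2$. Define the vector field $F_i=\bar\sigma_i^2x_i/(2\sigma_iD)$. Then $F^\top\nabla Q=1$. Since $\bar\sigma_i^2/\sigma_i\le\bar\sigma_i\le\xi$,
\[
\|F\|^2\le\frac1{4D},\qquad\|\nabla F\|_F\le\frac{\xi\sqrt\kappa}{2D}+\frac\xi D\le\frac{\xi\sqrt\kappa}D .
\]
For $t>0$ we have $\E e^{-tD}\le\prod_i(1+2t\bar\sigma_i^2)^{-1/2}\le(1+2t\xi^2)^{-\kappa/2}$. Integrating against $1$ and $t$ gives
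\[
\E D^{-1}\le\frac1{\xi^2(\kappa-2)},\qquad\E D^{-2}\le\frac1{\xi^4(\kappa-2)(\kappa-4)} .
\]
So $F$, which is singular only at $x=0$, lies in the Gaussian Sobolev space. Its divergence $\Theta:=g^\top F-\operatorname{div}F$ satisfies
\[
\E\Theta^2\le\E\|F\|^2+\E\|\nabla F\|_F^2\le3/(\xi^2\kappa).
\]
For smooth $f$ with bounded derivative and $|f|\le\frac12$, integration by parts gives $|\E f'(Q)|=|\E f(Q)\Theta|\le1/(\xi\sqrt\kappa)$. Apply this to the translates of $f$ and integrate over the shift.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Fix a sample in the event of Lemma~\ref{lem:split}, and let $P$ be the projection onto $V_n$. Orthogonal maps that fix $V_n$ pointwise leave the sample unchanged. An invariant procedure therefore predicts $-1$ at $x$ with a probability of the form $f(Px,\|x\|^2)$.

\textbf{Step 1: Change of measure.} Let $h:=\mu-\mu'$ and $D:=\|h\|_{\Sigma^{-1}}$. A test point from class $\pm1$ is $x=\pm\mu'+y$ with $y\sim\cN(\pm h,\Sigma)$. Define
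\[
s:=y^\top\mu',\qquad t:=y^\top\Sigma^{-1}h,\qquad Q:=\|y\|^2+\|\mu'\|^2 .
\]
Then $Px=Py$ and $\|x\|^2=Q\pm2s$. Let $\E_0$ denote expectation under $y\sim\cN(0,\Sigma)$. The laws $\cN(\pm h,\Sigma)$ have densities $e^{\pm t-D^2/2}$ with respect to this law. Hence
\[
R(\widehat h_S)\ge\tfrac12\E_0\Big[e^{-|t|-D^2/2}\big\{f(Py,Q+2s)+1-f(Py,Q-2s)\big\}\Big].
\]

\textbf{Step 2: Conditioning.} Given $(Py,s,t)$, the vector $y$ is Gaussian. Its covariance is $\Sigma$ minus a positive semidefinite matrix of rank at most $n+2$, so its eigenvalues satisfy $\sigma_i\ge\lambda_{i+n+2}$. Up to an additive constant, $Q$ then has the form in Lemma~\ref{lem:tv}, with
\[
\kappa\ge\sum_{i>n+2}\frac{\lambda_i^2}{\lambda_i^2+\xi^2}\ge Kn-n-2\ge K-3 .
\]
The expression in braces thus has conditional mean at least $(1-|W|)_+$, where $W:=4s/(\xi\sqrt{K-3})$. Since $\frac12\E_0e^{-|t|-D^2/2}=\Phi(-D)$,
\[
R(\widehat h_S)\ge\Phi(-D)\,\E_1(1-|W|)_+ ,
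\]
where $\E_1$ refers to the probability law proportional to $e^{-|t|}\cN(0,\Sigma)$.

\textbf{Step 3: The correction factor.} This tilted law is symmetric and log-concave, so $W$ is symmetric and unimodal. By Khinchine's theorem, $|W|$ is distributed as $UW'$, with $U$ uniform on $[0,1]$ and independent of $W'\ge0$. A direct integration gives $\E(1-Uz)_+\ge1/(1+2z)$ for $z\ge0$. By Jensen's inequality,
\[
\E_1(1-|W|)_+\ge\frac1{1+4\E_1|W|}\ge e^{-4\E_1|W|}.
\]
Under $\E_0$, $s$ is a multiple of $t$ plus an independent Gaussian. The tilt can only decrease the second moment of $t$. Hence $\E_1s^2\le\|\mu'\|_\Sigma^2\le\frac94\xi^2\Delta_k^2$. For large $C$ it follows that
\[
4\E_1|W|\le24\Delta_k/\sqrt{K-3}\le\delta\Delta_k/4 .
\]

Finally, $D\le(1+\delta/2)\Delta_k$. The Gaussian hazard rate exceeds $\frac12$ on $[0,\infty)$, so $\Phi(-x)e^{-z/2}\ge\Phi(-x-z)$ for $x,z\ge0$. Taking $z=\delta\Delta_k/2$ proves the theorem. The labels played no part in the argument.
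\end{proof}

\section{Proofs for Arbitrary Covariance Spectrum}\label{app:match}

\begin{proof}[Proof of Theorem~\ref{thm:match}]
Rotations do not change $\Delta_k$, so the upper bound follows from the Max-Cut version of Theorem~\ref{thm:upper}.

For the first lower bound, take any procedure and apply a Haar-distributed orthogonal map to the training covariates and the test point before running it. The resulting procedure is invariant. Its expected error at $(\mu,\Sigma)$ is the average, over rotations, of the expected error of the original procedure. Now use Theorem~\ref{thm:lower} and $1-3e^{-2n}\ge\frac12$.

For the second, take $O=\pm I$. The errors of any classifier on these two problems sum to one. The sample from $(-\mu,\Sigma,p)$ has the same law as the sample from $(\mu,\Sigma,1-p)$. By data processing from the flip indicators, the two sample laws $P_\pm$ have Hellinger affinity at least $(2\sqrt{p(1-p)})^n=(1-\eps^2)^{n/2}$. The two expected errors therefore sum to at least $\int\min\{dP_+,dP_-\}\ge\frac12(1-\eps^2)^n$.

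The equivalence of (a) and (b) follows from these bounds with $\delta=\frac12$ and Lemma~\ref{lem:snr}(iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
(i) Here $\xi_k^2=d/k-1$ and $\Gamma\mu=(1+\Delta^2)\mu$. Substitute these into Lemma~\ref{lem:snr}(i).

(ii) We have $\xi_k^2\le\|\Sigma\|_F^2/k$ and $\mu^\top\Gamma^{-1}\mu\le1$. Taking $w=\mu/\|\mu\|^2$ in Lemma~\ref{lem:snr}(i) gives $(1+\Delta_k^2)^{-1}\le1/D_k$.

Under the extra hypothesis, \eqref{eq:xi} gives $\xi_k^2\ge\|\Sigma\|_F^2/k-\lambda_1^2\ge\|\Sigma\|_F^2/(2k)\ge\lambda_1^2$. Therefore
\[
\|\mu\|_\Sigma^2/(2\xi_k^2)\le A_k\le T_k\le\|\mu\|^2/\xi_k .
\]
Since $A_k\le1+A_k^2/(1+A_k)$, we get $\Delta_k^2\le1+2T_k^2/(1+A_k)\le1+4D_k$.

(iii) By Lemma~\ref{lem:snr}(iv), $\xi_k\asymp k^{-2a}$. Splitting the sums at $i=k$ gives $A_k\asymp k^{2a+1-b}$ and $T_k\lesssim k^{2a+1-b}$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:rates}]
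We have $v=\Gamma^{1/2}w^*/(1+\Delta^2)$. By \eqref{eq:proj} with $\theta=\frac12$,
\[
L_V-(1+\Delta^2)^{-1}\le2\xi_k^2v^\top(\Gamma^2+\xi_k^2)^{-1}v\le\xi_k\|w^*\|^2 .
\]
The Bernstein bound in Step 1 of the proof of Theorem~\ref{thm:upper}, taken at deviation $C\sqrt{m/N}$, gives $\|w_0/\eps-w^\circ\|_\Gamma^2\lesssim k/n$. Thus $L(w_0/\eps)-(1+\Delta^2)^{-1}\lesssim k/n+\xi_k$. If the right side is small, \eqref{eq:scale} gives $\Delta-q(w_0)\lesssim k/n+\xi_k$. Otherwise the claim is trivial. The two rates follow from Lemma~\ref{lem:snr}(iv), with $k\asymp n^{1/(2a+1)}$ and $k\asymp\log n$.
\end{proof}

\section{Proof of the Early Stopping Lower Bound}\label{app:gd}

Write $U_i:=Y_iX_i=S_i\mu+Z_i$. Here $S_i=-1$ if the $i$th label was flipped and $S_i=1$ otherwise, and the $Z_i\sim\cN(0,\Sigma)$ are independent of these signs. In parts (i) and (ii) we will have $|\mu^\top u_d|\gtrsim1$. The bound $1+\Delta_k^2\gtrsim k^{2a}$ then follows from Lemma~\ref{lem:snr}(iii) and (iv).

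\subsection{Polynomial Decay with Label Noise}

\begin{proof}[Proof of Theorem~\ref{thm:gd}(i)]
Let $\eta:=n^{-2a/(2a+1)}$ and $j:=\lceil n\eta\rceil$, so that $\lambda_j\asymp\eta\asymp j/n$. Take $\mu=u_j+bu_d$, where the constant $b\in(0,1]$ is chosen last. No constant in Steps 1--5 depends on $b$. It suffices to prove $q(w_t)\lesssim\eta^{-1/2}$ for all $t$.

\paragraph{Step 1: A good event.} Let $\widehat p$ be the fraction of flipped labels, and let $\bar Z_\pm$ be the average of the $Z_i$ with $S_i=\pm1$. Put $F(\rho):=(1-\widehat p)\ell(\rho)+\widehat p\,\ell(-\rho)$, with minimiser $\widehat\rho$ and minimum $F^*$. For large $n$, the following hold with probability at least $0.9$.
\begin{enumerate}[label=(\alph*)]
\item We have $\widehat p\asymp1$, $\widehat\rho\asymp1$, $\beta\lesssim1$, $\frac1n\sum_iU_i^\top u_j\gtrsim1$ and $\Lh(\widehat\rho u_j)\le F^*+C\eta$.
\item For all $w$ and all real $k\ge1$, $\ |\bar Z_\pm^\top w|\le G_k(w):=C\sqrt{k/n}\,(\|w\|_\Sigma+k^{-a}\|w\|)$.
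\item For each $k\in\{j,2j,4j,\dots\}$ with $k\le n$, some $v_k\in\operatorname{span}(u_{k+1},\dots,u_{2k})$ satisfies $\|v_k\|^2\lesssim k^{2a+1}/n$ and $\Lh(\widehat\rho u_j+v_k)\le\Lh(\widehat\rho u_j)-ck/n$.
\item Some vector $u^+$ satisfies $\|u^+\|\lesssim n^a$ and $U_i^\top u^+=1$ for all $i$.
\end{enumerate}

Item (a) follows from Chebyshev's inequality, $\tr\Gamma\lesssim1$, and a second-order expansion of $\ell$ around $S_i\widehat\rho$. The linear term is of order $\sqrt{\eta/n}=o(\eta)$.

For (b), $\|\bar Z_\pm\|_{(\Sigma+k^{-2a})^{-1}}^2\asymp\frac1n\sum_ig_i^2\lambda_i/(\lambda_i+k^{-2a})$ with $g_i$ standard Gaussian. By the maximal inequality for averages, $\sum_{i\le l}g_i^2\le100\,l$ for all $l$, with probability at least $0.99$. The weights decrease in $i$ and sum to $O(k)$, so summation by parts bounds the expression by $Ck/n$. Then apply Cauchy--Schwarz.

For (c), work in whitened coordinates on the block. The gradient of $\Lh$ at $\widehat\rho u_j$ has, conditionally on the other coordinates, $k$ independent centred Gaussian entries of variance $\asymp1/n$. Its squared norm is $\asymp k/n$ except with probability $2e^{-ck}$, and these probabilities sum to $o(1)$. On each block $\Lh$ is $O(1)$-smooth, since a standard Gaussian $n\times2n$ matrix has norm $O(\sqrt n)$. One gradient step with a small constant step size gives $v_k$.

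For (d), use the coordinates $n+1,\dots,3n$. The whitened $n\times2n$ block has smallest singular value $\gtrsim\sqrt n$, and its eigenvalues $\lambda_i$ are $\asymp n^{-2a}$.

\paragraph{Step 2: Two inequalities.} Fix $t\ge1$ and write $w=w_t$, $\tau=\gamma t$ and $\rho=\mu^\top w$. We may assume $\rho>0$. For GD started at the origin on a convex $\beta$-smooth function with $\gamma\le1/\beta$, \cite[Lemma 3.3]{WuBen} states that
\begin{equation}\label{eq:basic0}
\Lh(w)+\frac{\|w-u\|^2}{2\tau}\le\Lh(u)+\frac{\|u\|^2}{2\tau}\qquad\text{for all }u .
\end{equation}
Consequently,
\begin{equation}\label{eq:basic}
\Lh(w)+\frac{\|w\|^2}{4\tau}\le\Lh(u)+\frac{\|u\|^2}{\tau}.
\end{equation}
Since $\ell$ is convex and $1$-Lipschitz, (b) gives, for every $k\ge1$,
\begin{equation}\label{eq:jensen}
\Lh(w)\ge(1-\widehat p)\ell(\rho+\bar Z_+^\top w)+\widehat p\,\ell(-\rho+\bar Z_-^\top w)\ge F(\rho)-G_k(w).
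\end{equation}

\paragraph{Step 3: Small training loss.} Define $z\ge0$ by $\ell(z)=\Lh(w)$. Taking $u=zu^+$ in \eqref{eq:basic0} gives $\|w\|\lesssim zn^a$. Suppose that $z$ exceeds a large constant $z_0$. The first inequality in \eqref{eq:jensen} then forces $\bar Z_-^\top w-\rho\ge z-\log(2/\widehat p)\ge z/2$. By (b) with $k=K_1n$,
\[
\rho+z/2\le C\sqrt{K_1}\|w\|_\Sigma+CK_1^{1/2-a}z .
\]
For a large constant $K_1$, this yields $q(w)\lesssim1$. From now on we assume $z\le z_0$, so that $\|w\|\lesssim n^a$.

\paragraph{Step 4: The case $\tau\ge K_2/\eta$.} Let $k$ be the largest index in (c) with $k\le\min\{(c_1\tau)^{1/(2a)},n\}$. Here $c_1$ is small enough that $\|v_k\|^2/\tau\le ck/(2n)$. For a large constant $K_2$ and large $n$, this index exists and $k/j$ is large. Apply \eqref{eq:basic} with $u=\widehat\rho u_j+v_k$, and \eqref{eq:jensen} with index $K_3k$. By (a) and (c),
\[
F(\rho)-F^*+\frac{ck}{4n}+\frac{\|w\|^2}{4\tau}\le C\sqrt{\frac{K_3k}n}\|w\|_\Sigma+CK_3^{1/2-a}\sqrt{\frac kn}\,k^{-a}\|w\| .
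\]
By maximality, either $\tau\lesssim k^{2a}$ or $k>n/2$. In the first case, the last term is at most $\|w\|^2/(4\tau)+CK_3^{1-2a}k/n$. In the second, it is at most $CK_3^{1/2-a}$, because $\|w\|\lesssim n^a$. For a large constant $K_3$, both cases give
\[
F(\rho)-F^*+k/n\lesssim\sqrt{k/n}\,\|w\|_\Sigma .
\]
Since $F(\rho)-F^*\ge(\widehat p\rho-1)_+$, the left side is $\gtrsim\rho k/n$. Hence $q(w)\lesssim\sqrt{n/k}\lesssim\eta^{-1/2}$.

\paragraph{Step 5: The case $\tau<K_2/\eta$.} Suppose, for a contradiction, that $\|w\|_\Sigma\le\sqrt{\lambda_j}\,\rho/2$. Then $|w^\top u_j|\le\rho/2$. So $b\,w^\top u_d\ge\rho/2$, and $\|w\|\ge\rho/(2b)$.

Our supposition and $\rho\le2\|w\|$ give $G_j(w)\lesssim\eta\|w\|$. By \eqref{eq:basic} with $u=\widehat\rho u_j$ and \eqref{eq:jensen}, we get $\|w\|^2\lesssim1+\|w\|$. Also $\|w\|\le\tau\sqrt\beta$, because $\|\nabla\Lh\|\le\sqrt\beta$. Thus $\|w\|\lesssim\min\{\tau,1\}$.

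Next, take $u=c_2\min\{\tau,1\}u_j$ in \eqref{eq:basic}, with $c_2$ small. By (a), $\log2-\Lh(w)\gtrsim\min\{\tau,1\}$. Convexity at the origin and (b) with $k=1$ give $\log2-\Lh(w)\le\rho/2+C\|w\|/\sqrt n$. For large $n$, these bounds imply $\|w\|\le C_2\rho$. This is a contradiction once $b<1/(2C_2)$. Hence $q(w)\le2/\sqrt{\lambda_j}\lesssim\eta^{-1/2}$.
\end{proof}

\subsection{Polynomial Decay with Clean Labels}

\begin{proof}[Proof of Theorem~\ref{thm:gd}(ii)]
Let $b:=4\sqrt{\lambda_1\log n}$ and $\mu=b(u_1+u_d)$. With probability at least $1-4/n$, all the numbers $U_i^\top u_1$ and $U_i^\top u_d$ lie in $[b/2,3b/2]$. Each iterate $w=w_t$ is a positive combination of the $U_i$, so $0<w^\top u_d\le3w^\top u_1$. Hence $\mu^\top w\le4b\,w^\top u_1$, while $\|w\|_\Sigma\ge\sqrt{\lambda_1}\,w^\top u_1$. This gives $q(w)\le16\sqrt{\log n}$.
\end{proof}

\subsection{A Spike Above a Flat Tail}

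\begin{proof}[Proof of Theorem~\ref{thm:gd}(iii)]
Let $d=D+1$, $\Sigma=\operatorname{diag}(1,D^{-3/4}I_D)$ and $\mu=b(u_1+u_2)$. Choose $b\in(0,1/x]$ so small that $\bar g:=\frac1n\sum_iZ_i^\top u_1$ satisfies $|\bar g|\ge3b$ with probability at least $0.95$. We keep $n$ and $b$ fixed and let $D\to\infty$. By Lemma~\ref{lem:snr}(iv), $\xi_2\le D^{-1/4}$. Lemma~\ref{lem:snr}(iii) then gives $\Delta_2\to\infty$.

The Gram matrix of the $U_i$ is $D^{1/4}(I+\Xi)$, where the largest absolute row sum $\omega$ of $\Xi$ tends to zero in probability. Write $w_t=D^{-1/4}\sum_i\alpha_{t,i}U_i$. Then
\[
\alpha_{t+1,i}=\alpha_{t,i}-s\,\ell'\big(\alpha_{t,i}+(\Xi\alpha_t)_i\big),\qquad s:=\gamma D^{1/4}/n,
\]
and $s\le2$ once $\omega\le\frac12$. Since $0\le\ell''\le\frac14$, for each pair $i,l$ there is $\theta\in[0,1]$ with
\[
\alpha_{t+1,i}-\alpha_{t+1,l}=(1-\theta)(\alpha_{t,i}-\alpha_{t,l})-\theta\big((\Xi\alpha_t)_i-(\Xi\alpha_t)_l\big).
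\]
The coefficients are nonnegative and increase with $t$. Induction therefore gives $|\alpha_{t,i}-\alpha_{t,l}|\le2\omega\|\alpha_t\|_\infty$.

Up to a positive factor, $w_t$ thus equals $\frac1n\sum_i(1+O(\omega))U_i$, uniformly in $t$. The first two coordinates of this vector are $b\bar S+\bar g+o_P(1)$ and $b\bar S+o_P(1)$, where $\bar S:=\frac1n\sum_iS_i\in[-1,1]$. For large $D$, with probability at least $0.9$, we therefore have $|w_t^\top u_2|\le|w_t^\top u_1|$ for all $t$. On this event $q(w_t)\le2b$, and $R(w_t)\ge\Phi(-2b)\ge\frac12-\frac1x$.
\end{proof}

\end{document}
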